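\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Sharp Strong Converse for the $K$-User Gaussian\\ Multiple-Access Channel: Maximum Sum Rates\\ to Within $O(1)$ Nats per Block}
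\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian multiple-access channel (MAC) with any fixed number $K$ of users, per-codeword power constraints, no feedback,
and a fixed average error probability $\varepsilon\in(0,1)$. For every set $\cS$ of users, we determine in closed form the largest number of
nats that these users can jointly send in $n$ channel uses, up to a remainder that is bounded in $n$. This sharpens the strong converse
bounds of Fong and Tan and of Han and Yagi, whose remainders exceed $\sqrt n$. The third-order term is $\frac12\log n$ in all cases.
For $\varepsilon\ge\frac12$, independent spherical codebooks are optimal to within $O(1)$ nats. For $\varepsilon<\frac12$ and $|\cS|\ge2$,
the dispersion is that of a single user with the total power, and there is a negative term of order $\sqrt{\log n}$ with an explicit
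coefficient. The main tool is a Berry--Esseen type bound for the sum of the pairwise inner products of the $K$ transmitted codewords,
smoothed by the channel noise. Each sum rate is maximized separately; we do not determine the trade-off between different sets of users.
\end{abstract}

\begin{center}\textbf{Index Terms}\end{center}
\begin{quote}\small
Gaussian multiple-access channel, strong converse, information spectrum, dispersion, third-order asymptotics, Stein's method
\end{quote}

%% ====================================================================
\section{Introduction}\label{sec:intro}

\subsection{Background}

Consider the $K$-user Gaussian MAC with powers $P_1,\dots,P_K>0$, scaled so that the noise has variance one. For a nonempty set $\cS$
of users, put $P_\cS\equiv\sum_{k\in\cS}P_k$ and $\sfC_\cS\equiv\frac12\log(1+P_\cS)$. Let $M^*_\cS(n,\varepsilon)$ be the largest value of
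$\prod_{k\in\cS}M_k$ over codes of length $n$ with codebook sizes $M_1,\dots,M_K$ and average error probability at most $\varepsilon$.
The strong converse amounts to the bound $\log M_\cS^*(n,\varepsilon)\le n\sfC_\cS+o(n)$ for all $\cS$ and all $\varepsilon<1$.
Fong and Tan \cite{FT} proved it by wringing, with remainder $O(\sqrt{n\log n})$. Han and Yagi \cite{HY} recently gave a short
information spectrum proof, with a remainder slightly larger than $n^{3/4}$.

For one user, $\log M^*$ is known up to $O(1)$ \cite{PPV,TT}. For two users, Kosut \cite{Kos} reduced the remainder to $O(\sqrt n)$.
Tan then found the two-user second-order regions, that is, the limits up to $o(\sqrt n)$, at the corner points \cite{Tan1} and in the
relative interior of the sum-rate face \cite{Tan2}. On that face, time sharing between power splits beats spherical codebooks when
$\varepsilon<\frac12$. On the direct side, Yavas, Kostina and Effros \cite{YKE} refined the inner bound of MolavianJazi and Laneman
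\cite{ML} and achieved the third-order term $\frac12\log n$ for every $K$.

This paper determines $\log M^*_\cS$ for every $K$ with the same precision as for one user. Define
\[
\sfV_\cS\equiv\frac{P_\cS(P_\cS+2)}{2(1+P_\cS)^2},\qquad
\sfV^+_\cS\equiv\sfV_\cS+\frac{\sum_{j<k;\ j,k\in\cS}P_jP_k}{(1+P_\cS)^2},\qquad
\sfB_\cS\equiv\frac{\sum_{k\in\cS}\sqrt{P_k(P_\cS-P_k)}}{P_\cS(1+P_\cS)},
\]
and let $\Phi$ be the standard normal distribution function. For fixed $K$, powers and $\varepsilon$, we prove that
\begin{equation}\label{eq:main}
\log M^*_\cS(n,\varepsilon)=n\sfC_\cS+\frac12\log n+O(1)+
\begin{cases}
\sqrt{n\sfV_\cS^+}\;\Phi^{-1}(\varepsilon),&\frac12\le\varepsilon<1,\\[4pt]
\bigl(\sqrt{n\sfV_\cS}+\sfB_\cS\sqrt{\log n}\bigr)\Phi^{-1}(\varepsilon),&0<\varepsilon<\frac12 .
\end{cases}
\end{equation}
The obstacle is the sum of the $K(K-1)/2$ inner products between the transmitted codewords. In \cite{HY} it is enough to bound its
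second moment. Here its distribution is needed to accuracy $n^{-1/2}$, for codebooks without any prescribed structure. For $K\ge3$
the summands are moreover dependent, because they share codewords.

\subsection{Contributions and Organization}

\begin{itemize}
\item Sec.~\ref{sec:prep} gives two lemmas that put an arbitrary code into a convenient form. The first makes correct decoding nearly
uncorrelated with products of functions of the separate messages (Lemma~\ref{lem:regular}). The second makes each codebook sub-Gaussian
at a net cost of $O(1)$ nats (Lemma~\ref{lem:shift}).
\item Sec.~\ref{sec:direct} proves the lower bound in \eqref{eq:main} (Theorem~\ref{thm:direct}). For $\varepsilon\ge\frac12$ it follows from
\cite{YKE}. For $\varepsilon<\frac12$ we use time division in which each user leaks a little energy into the other users' slots.
\item Sec.~\ref{sec:clt} proves the normal approximation for the sum of the inner products (Lemma~\ref{lem:clt}). Its error is
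$O(w/\sqrt n)$, where $w$ measures how far the outputs of correctly decoded messages are from being Gaussian.
\item Sec.~\ref{sec:converse} shows that a large $w$ costs the code more than it can gain (Lemma~\ref{lem:tradeoff}), and that for
$\varepsilon<\frac12$ the codebooks of a nearly optimal code cannot be too close to orthogonal (Lemma~\ref{lem:overlap}). This gives
\eqref{eq:main} (Theorem~\ref{thm:main}).
\item Sec.~\ref{sec:disc} describes the origin of the ideas used, and Sec.~\ref{sec:conc} states what is left open.
\end{itemize}

\subsection{How to Read This Paper}

Sec.~\ref{sec:direct} is independent of the converse. For $\varepsilon\ge\frac12$, which is the range relevant to the strong converse,
Lemma~\ref{lem:overlap} can also be skipped.

The two cases of \eqref{eq:main} have the following explanation. The inner products add variance to the information density. Above
capacity this helps, and the variance is largest when all users fill all dimensions. Below capacity it hurts, so the users should be nearly
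orthogonal. Exactly orthogonal users, however, cannot pool their noise: one user may fail although the sum rate is supported. An overlap
of energy of order $\sqrt{n\log n}$ reduces the probability of this event to order $n^{-1/2}$, and this overlap costs the $\sqrt{\log n}$ term.

\subsection{Notation}

We use natural logarithms, $[1:K]\equiv\{1,\dots,K\}$ and $x^\pm\equiv\max\{\pm x,0\}$. The Euclidean norm is $|\cdot|$, the Frobenius norm is
$\|\cdot\|_F$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letter $G$ denotes a standard normal variable, with density
$\phi$. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $K$, the powers,
$\varepsilon$, and any constants named in the statement being proved. Throughout, $n$ exceeds a threshold depending on the same quantities.

We use the Berry--Esseen theorem, the equivalence of all moments of a quadratic polynomial in Gaussian variables, and two
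standard facts about $\gamma=\cN(0,aI_n)$ \cite{BLM}. The first is the Poincar\'e inequality
$\operatorname{Var}_\gamma f\le a\int|\nabla f|^2d\gamma$. The second is concentration: if $\gamma(\cG)\ge\frac12$, then
$\gamma\{\operatorname{dist}(\cdot,\cG)>r\}\le e^{-r^2/(2a)}$. We also write $\gamma(y)$ for the density.

%% ====================================================================
\section{Two Preparatory Lemmas}\label{sec:prep}

\subsection{Codes for the Gaussian MAC}

A code has codewords $u_k(j)\in\R^n$, $j\in[1:M_k]$, with $|u_k(j)|^2\le nP_k$, and disjoint decoding regions indexed by message tuples.
The messages $J=(J_1,\dots,J_K)$ are independent and uniform. The output is $Y=\sum_ku_k(J_k)+Z$, where $Z\sim\cN(0,I_n)$ is independent
of $J$ and has density $\phi_n$. Let $\cC$ be the event that all messages are decoded correctly, and put
\[
s=s(J)\equiv\Pr\{\cC\mid J\},\qquad\bar s\equiv\E s .
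\]

The number $M^*_\cS$ does not change if the users outside $\cS$ are deleted. Indeed, they can be given the single codeword $0$; conversely,
we can fix their most favorable messages and subtract their codewords. For $|\cS|=1$, \eqref{eq:main} is the known result \cite{PPV,TT}.
We therefore assume from now on that
\[
\cS=[1:K],\qquad K\ge2,\qquad P_1=\max_kP_k .
\]
Write $P$, $\sfC$ for $P_\cS$, $\sfC_\cS$. For $\cT\subseteq[1:K]$ put $M_\cT\equiv\prod_{k\in\cT}M_k$, $M\equiv M_{[1:K]}$ and
\begin{gather*}
a\equiv1+P,\qquad\sigma^2\equiv P+\frac{P^2}2,\qquad v_+\equiv\sum_{j<k}P_jP_k,\\
\alpha_\cT\equiv\frac{P_\cT}P,\qquad b_\cT\equiv\sqrt{\alpha_\cT(1-\alpha_\cT)},\qquad b\equiv\sum_kb_k,
\end{gather*}
where a subscript $k$ stands for $\{k\}$. The \emph{normalized rate} of a code and its target value are
\begin{equation}\label{eq:t}
t\equiv\frac a{\sqrt n}\Bigl(\log M-n\sfC-\frac12\log n\Bigr),\qquad t_n\equiv\sqrt{\sigma^2+v_n}\;\Phi^{-1}(\varepsilon),\qquad
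v_n\equiv\begin{cases}v_+,&\varepsilon\ge\frac12,\\ 2\sigma b\sqrt{(\log n)/n},&\varepsilon<\frac12.\end{cases}
\end{equation}
We have $\sfV_\cS=\sigma^2/a^2$, $\sfV^+_\cS=(\sigma^2+v_+)/a^2$ and $\sfB_\cS=b/a$. Hence \eqref{eq:main} says that the largest $t$ among codes with
$\bar s\ge1-\varepsilon$ is $t_n+O(n^{-1/2})$.

\subsection{The Two Lemmas}

A \emph{rectangle} is a Cartesian product of subsets of the $K$ message sets. Restricting the messages to a nonempty rectangle, with the
same decoding regions, gives a \emph{subcode}.

\begin{definition}
A code is \emph{regular} if none of its subcodes has a larger value of $\bar s+t/\sigma$.
\end{definition}

Maximizing this quantity over subcodes shows that every code has a regular subcode whose parameters $\bar s'$, $t'$ satisfy
\begin{equation}\label{eq:sub}
\bar s'\ge\bar s+(t-t')/\sigma,\qquad t-\sigma\le t'\le t .
\end{equation}
The next two lemmas are proved in Appendices~\ref{app:regular} and \ref{app:shift}.

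\begin{lemma}[Regular codes]\label{lem:regular}
For a regular code and all complex functions $f_k=f_k(J_k)$,
\[
\Bigl|\E\Bigl[(s-\bar s)\prod_kf_k\Bigr]\Bigr|\le\frac C{\sqrt n}\prod_k\|f_k\|_{4K}.
\]
\end{lemma}

Say that $f(J)$ has \emph{product norm} at most $L$ if $f=\sum_i\prod_kf_{ik}(J_k)$ with $\sum_i\prod_k\|f_{ik}\|_{4K}\le L$. For a regular code
with $\bar s\ge1-\varepsilon$, Lemma~\ref{lem:regular} then gives
\begin{equation}\label{eq:transfer}
|\E f|\le C\bigl(|\E[sf]|+L/\sqrt n\bigr).
\end{equation}

\begin{lemma}[Shifting a codebook]\label{lem:shift}
Let $\Lambda>0$ and fix a user $k$. There are a finitely supported probability distribution $\mu_k$ on $\R^n$ and points $\zeta_k(j)$ in its
support such that $X_k\equiv u_k(J_k)-\zeta_k(J_k)$ and $\ell_k\equiv-\log\mu_k(\zeta_k(J_k))$ satisfy
\begin{gather}
|X_k|^2+\Lambda\ell_k\le nP_k+\Lambda\log2,\label{eq:shift1}\\
\Pr\{\ip\theta{X_k}\ge h\}\le4e^{2-h^2/\Lambda}\qquad(|\theta|=1,\ h\ge0).\label{eq:shift2}
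\end{gather}
\end{lemma}

\begin{remark}[Meaning of the shift]
Describing the shift $\zeta_k(J_k)$ to the receiver takes $\ell_k$ nats. By \eqref{eq:shift1}, the energy that the shift removes pays for this
description, message by message, up to a constant.
\end{remark}

%% ====================================================================
\section{Achievability}\label{sec:direct}

\begin{theorem}[Direct part]\label{thm:direct}
There are codes with $\bar s\ge1-\varepsilon$ and $t\ge t_n-C/\sqrt n$.
\end{theorem}

\begin{proof}
We take $M_k=\lceil e^{\alpha_kR}\rceil$, with $R$ chosen so that $t$ lies in a fixed bounded interval. Thus $\log M_\cT=\alpha_\cT\log M+O(1)$.

Let $\varepsilon\ge\frac12$. By \cite[Theorem~3]{YKE}, there is a fixed centered Gaussian vector $(G_\cT)_{\cT\ne\emptyset}$ with variances $\sfV_\cT^+$
such that a code with $\bar s\ge1-\varepsilon$ exists whenever
\[
\Pr\bigl\{\log M_\cT\le n\sfC_\cT+\sqrt n\,G_\cT+\tfrac12\log n-C\ \text{ for all }\cT\ne\emptyset\bigr\}\ge1-\varepsilon .
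\]
For a nonempty proper subset $\cT$, strict concavity gives $\alpha_\cT\sfC<\sfC_\cT$, so its condition fails with exponentially small probability.
The condition for $\cT=[1:K]$ gives the claim. In the rest of the proof, $\varepsilon<\frac12$.

\emph{Step 1 (Choice of the overlaps).} We construct symmetric weights $f_{jk}\ge0$, $j\ne k$, with
\begin{equation}\label{eq:flow}
\sum_{j\ne k}f_{jk}=b_k\quad\text{for all }k,\qquad\sum_{j\in\cT,\,k\notin\cT}f_{jk}\ge b_\cT\quad\text{for all }\cT .
\end{equation}
Let $\xi_k\sim\cN(0,\alpha_k)$ be independent and $g_k\equiv\xi_k-\alpha_k\sum_l\xi_l$. Then $\sum_{k\in\cT}g_k\sim\cN(0,b_\cT^2)$, and
$\sum_kg_k^+=\sum_kg_k^-\equiv m$. Put
\[
f_{jk}\equiv\sqrt{\pi/2}\;\E\bigl[(g_j^+g_k^-+g_j^-g_k^+)/m\bigr].
\]
With $x=\sum_{\cT}g_k^+$ and $y=\sum_\cT g_k^-$, the sum of the integrands over $j\in\cT$, $k\notin\cT$ is
$[x(m-y)+y(m-x)]/m\ge|x-y|$. Equality holds for singletons, where $xy=0$. Since $\E|G|=\sqrt{2/\pi}$, this proves \eqref{eq:flow}.

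\emph{Step 2 (Random code).} Use $K$ slots of lengths $n_j\equiv\lfloor\alpha_jn\rfloor$ and ignore the remaining coordinates. In slot $j$,
user $k$ sends a uniform point on the sphere of squared radius $E_{jk}$, independently across slots and codewords, where
\[
E_{jk}\equiv\frac{2\sigma}Pf_{jk}\sqrt{n\log n}\quad(j\ne k),\qquad E_{kk}\equiv n_kP-\sum_{j\ne k}E_{jk}.
\]
By symmetry, user $k$ spends energy $n_kP\le nP_k$, and the energies in slot $j$ add up to $n_jP$. In this proof only, $X_k$ denotes the
transmitted codeword, $X_\cT\equiv\sum_{k\in\cT}X_k$, and a superscript $j$ denotes the part in slot $j$.

Let $p_{\cT j}\equiv\sum_{k\in\cT}E_{jk}/n_j$, and let $\gamma_\cT$ be the centered Gaussian density with independent coordinates of variance
$1+p_{\cT j}$ in slot $j$. We claim that
\begin{equation}\label{eq:ratio}
\text{the density of }X_\cT+Z\text{ is at most }C\gamma_\cT .
\end{equation}
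Such bounds are known for fixed powers \cite{ML}, but we need uniformity as a power tends to zero. Let $h_r$ be the density of a uniform
point on the sphere of radius $r$ in $\R^{n_j}$ plus $\cN(0,I/K)$ noise. The function $r\mapsto e^{Kr^2/2}h_r(y)$ is a mixture of exponentials,
hence log-convex, so $h_{r+x}+h_{r-x}\ge2e^{-Kx^2/2}h_r$. Take $r=\sqrt{n_jp}$ with $0<p\le P$. The norm of an $\cN(0,pI)$ vector has density at
least $c/\sqrt p$ on $[r-\sqrt p,r+\sqrt p]$. Integrating over this interval shows that the density of $\cN(0,(p+1/K)I)$ is at least $ch_r$.
Split the noise into $K$ equal independent parts and convolve these inequalities to get \eqref{eq:ratio}.

Let $\iota_\cT$ be the logarithm of the noise density at $Z$ divided by $\gamma_\cT(X_\cT+Z)$, and $\iota\equiv\iota_{[1:K]}$. Explicitly,
\begin{equation}\label{eq:iota}
\iota_\cT=\sum_j\biggl[\frac{n_j}2\log(1+p_{\cT j})+
\frac{\sum_{k<l;\ k,l\in\cT}\ip{X_k^j}{X_l^j}+\ip{X^j_\cT}{Z^j}-\frac12p_{\cT j}(|Z^j|^2-n_j)}{1+p_{\cT j}}\biggr].
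\end{equation}

\emph{Step 3 (Pairwise errors).} Under maximum-likelihood decoding, the union bound shows that the mean error probability is at most
$\E\min\{1,\sum_{\cT\ne\emptyset}M_\cT\pi_\cT\}$. Here $\pi_\cT$ is the probability, given the transmitted codewords and $Y$, that fresh
codewords for the users in $\cT$ give at least the same likelihood. Markov's inequality and \eqref{eq:ratio} give $\pi_\cT\le Ce^{-\iota_\cT}$.

For the full set we gain a factor $n^{-1/2}$, following \cite{TT,YKE}. Let $I_0$ be the true information density of the transmitted tuple.
Let $\bar I$ be that of a tuple $(\bar X_k)$ drawn from the posterior distribution given $Y$. A change of measure gives
$\pi_{[1:K]}=\E[e^{-\bar I}\one\{\bar I\ge I_0\}\mid I_0,Y]$.

Condition also on all parts of $(\bar X_k)$ except $\bar X_1^1$, and put $y'\equiv Y^1-\sum_{k\ge2}\bar X_k^1$. Then $\bar I=\lambda\Theta+\text{const}$, where
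$\lambda=\sqrt{E_{11}}\,|y'|$ and $\Theta$ has density proportional to $(1-x^2)^{(n_1-3)/2}e^{\lambda x}$ on $(-1,1)$. Suppose that
$1\le|y'|^2/n_1\le2a$. Then $cn\le\lambda\le Cn$, the mode of $\Theta$ is bounded away from $\pm1$, and near the mode the log-density has second
derivative at least $-Cn$. So the density of $\Theta$ is at most $C\sqrt n$, and that of $\bar I$ is at most $C/\sqrt n$.

Unconditionally, $y'$ has the law of $X_1^1+Z^1$, so the condition on $y'$ fails with probability $O(1/n)$. By Markov's inequality, its
posterior failure probability is at most $n^{-1/2}$ outside an event of probability $O(n^{-1/2})$. Outside that event,
$\pi_{[1:K]}\le Ce^{-I_0}/\sqrt n\le Ce^{-\iota}/\sqrt n$. Therefore the mean error probability is at most
\begin{equation}\label{eq:rcu}
\E\min\Bigl\{1,\frac{CMe^{-\iota}}{\sqrt n}\Bigr\}
+\sum_{\emptyset\ne\cT\subsetneq[1:K]}\Pr\Bigl\{\iota_\cT\le\log M_\cT+\log n,\ \iota\ge\log\frac M{\sqrt n}\Bigr\}+\frac C{\sqrt n}.
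\end{equation}
We could insert the condition on $\iota$ because the minimum equals one when it fails.

\emph{Step 4 (Proper subsets).} The event for $\cT$ in \eqref{eq:rcu} implies that $\Delta\equiv a(\iota_\cT-\alpha_\cT\iota)/\sqrt n$ is at most
$C(\log n)/\sqrt n$. Expanding the logarithms in \eqref{eq:iota} and using \eqref{eq:flow},
\[
\E\Delta=\frac P{2\sqrt n}\sum_{j\in\cT,\,k\notin\cT}E_{jk}+O\Bigl(\frac{\log n}{\sqrt n}\Bigr)\ge\sigma b_\cT\sqrt{\log n}-\frac{C\log n}{\sqrt n}.
\]
Each $\ip{X_k^j}{X_l^j}$, $k\ne l$, is sub-Gaussian with variance parameter $O(\sqrt{n\log n})$. So all of them are at most $n^{1/3}$ in absolute
value, except with probability $O(1/n)$. Given such codewords,
\[
\Delta-\E\Delta=O(n^{-1/6})+n^{-1/2}\sum_j\bigl[\ip{x_j}{Z^j}-c_j(|Z^j|^2-n_j)\bigr],
\]
where $\E\Delta$ is the unconditional mean and, with $\kappa_j\equiv\one\{j\in\cT\}-\alpha_\cT$,
\[
|x_j|^2=n_jP\kappa_j^2+O(n^{2/3}),\qquad c_j=\tfrac12P\kappa_j+O(n^{-1/3}).
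\]
Since $\sum_j\alpha_j\kappa_j^2=b_\cT^2$, the conditional log moment generating function of $\Delta-\E\Delta$ at $\lambda=O(\sqrt{\log n})$ is
$\frac12\lambda^2\sigma^2b_\cT^2+O(1)$. Chernoff's bound with $\lambda=-\sqrt{\log n}/(\sigma b_\cT)$ shows that the sum in \eqref{eq:rcu} is $O(n^{-1/2})$.

\emph{Step 5 (The full set).} The first term of \eqref{eq:rcu} equals $\Pr\{\iota\le\log(CM/\sqrt n)+E_0\}$, with $E_0$ an independent unit
exponential variable. Put $Q\equiv n^{-1/2}\sum_{k<l}\ip{X_k}{X_l}$. Given the codewords, rotate $X_{[1:K]}$ onto the all-ones direction. Then
$a(\iota-\sfC\sum_jn_j)/\sqrt n-Q$ is a normalized sum of centered i.i.d.\ variables with bounded third moments. Its variance is
$\sigma^2+2Q/\sqrt n+O(1/n)$ and is bounded away from zero. By the Berry--Esseen theorem, the first term of \eqref{eq:rcu} is at most
$\E\Phi((t-Q)/\sigma)+C/\sqrt n$.

Now $\E Q=0$ and $\E|Q|^3=o(n^{-1/2})$. By \eqref{eq:flow},
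\[
\E Q^2=\frac{2P}n\sum_{j<k}E_{jk}+O\Bigl(\frac{\log n}n\Bigr)=v_n+O\Bigl(\frac{\log n}n\Bigr).
\]
Taylor's formula therefore lets us replace $Q$ by $\sqrt{v_n}\,G$ at a cost $O(n^{-1/2})$. The mean error probability is at most
$\Phi(t/\sqrt{\sigma^2+v_n})+C/\sqrt n$, which proves the theorem.
\end{proof}

%% ====================================================================
\section{A Normal Approximation for the Cross Terms}\label{sec:clt}

\subsection{The Approximation}

Fix a regular code with $\bar s\ge1-\varepsilon$, and apply Lemma~\ref{lem:shift} to each user with $\Lambda=4a$. The resulting vectors $X_k$ are
independent. Put $X_\cT\equiv\sum_{k\in\cT}X_k$, $m_k\equiv\E X_k$, $\Gamma_k\equiv\E X_kX_k^\top$ and $\Gamma_\cT\equiv\sum_{k\in\cT}\Gamma_k$. We omit the
subscript $\cT$ when $\cT=[1:K]$. Let
\[
Q\equiv\frac1{\sqrt n}\sum_{j<k}\ip{X_j}{X_k},\qquad v\equiv\frac1n\sum_{j<k}\tr\Gamma_j\Gamma_k .
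\]
For every fixed $p$, Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:subg}
|X_k|^2\le nP_k+C,\qquad\|\ip\theta{X_k}\|_p\le C_p|\theta|,\qquad\Gamma_k\preceq CI,\qquad|m_k|\le C .
\end{equation}
In particular $0\le v\le C$, and $\||AX|\|_p\le C_p\|A\|_F$ by Minkowski's inequality. Conditioning on one factor of each inner product in $Q$
gives $\Pr\{|Q|>y\}\le Ce^{-cy^2}$.

Let $\gamma\equiv\cN(0,aI_n)$, and let $Z'\sim\cN(0,I_n)$ be independent of everything else. Call a closed set $\cG\subseteq\R^n$ \emph{large} if
$\gamma(\cG)\ge\frac12$. For such a set put
\[
d(y)\equiv\operatorname{dist}(y,\cG),\qquad\bar d\equiv\E[d(X+Z')\mid J].
\]
A large set meets the ball of radius $\sqrt{3an}$, so $\bar d\le C\sqrt n$. By the Poincar\'e inequality, $d(X+Z')$ has conditional variance
at most one given $J$.

\begin{definition}
The \emph{defect} of the code is
\[
w\equiv1+\sup_{\cG,A}\E\bigl[s\,(1+|AX|)\,\bar d\,\bigr],
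\]
where $\cG$ ranges over large sets and $A$ over real symmetric matrices with $\|A\|_F\le1$. We write $\delta\equiv w/\sqrt n$.
\end{definition}

If $f\ge0$ is $L$-Lipschitz, then $\{f\le2\int f\,d\gamma\}$ is large, and hence
\begin{equation}\label{eq:test}
\E[sf(X+Z')]\le2\int f\,d\gamma+Lw .
\end{equation}

\begin{lemma}[Second moments]\label{lem:moments}
For every $k$, every complex $g=g(J_k)$ with $|g|\le1$, every $\cT$ and every real symmetric $A$,
\begin{gather}
\|\Gamma-PI\|_F\le Cw,\qquad\bigl\|\E[gX_kX_k^\top]-(\E g)\Gamma_k\bigr\|_F\le Cw,\label{eq:m1}\\
\E\bigl|X_\cT^\top AX_\cT-\tr A\Gamma_\cT\bigr|\le Cw\|A\|_F,\label{eq:m2}\\
|\tr\Gamma_k-nP_k|\le Cw\sqrt n,\qquad v\le v_++C\delta .\label{eq:m3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\|A\|_F\le1$. By Chebyshev's inequality, $\cG=\{y:|y^\top Ay-a\tr A|+|Ay|\le C\}$ is large. Comparing $y$ with a nearest point of $\cG$
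gives $|y^\top Ay-a\tr A|\le C+d(y)(|Ay|+C)$. Put $y=X+Z'$ and average over $Z'$, using $\E|AZ'|^2\le1$. This gives
$|X^\top AX-P\tr A|\le C+C(1+|AX|)\bar d$, and so $\E[s\,|X^\top AX-P\tr A|]\le Cw$.

Diagonalize $A=\sum_i\lambda_i\theta_i\theta_i^\top$. Then $g\cdot(X^\top AX-P\tr A)=\sum_i\lambda_i\,g\cdot(\ip{\theta_i}X^2-P)$ has product norm at most
$C\sum_i|\lambda_i|\le C\sqrt n$, by \eqref{eq:subg}. Hence \eqref{eq:transfer} gives
\[
\bigl|\E[g\cdot(X^\top AX-P\tr A)]\bigr|\le Cw .
\]
The terms $\E[gX_j^\top AX_l]$ with $j\ne l$ are $O(1)$, by independence and \eqref{eq:subg}. Taking $g=1$, and then $g$ real with mean zero,
proves \eqref{eq:m1}.

For a singleton $\cT=\{k\}$, \eqref{eq:m2} follows by taking $g$ to be the sign of $X_k^\top AX_k-\tr A\Gamma_k$. The general case follows because
$\E(X_j^\top AX_l)^2=\tr(A\Gamma_lA\Gamma_j)\le C\|A\|_F^2$ for $j\ne l$. Next, $\tr\Gamma\ge nP-Cw\sqrt n$ and $\tr\Gamma_j\le nP_j+C$ for all $j$, which gives
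the trace bound. Finally, $\|\Gamma\|_F\le C\sqrt n$ and $\|\Gamma_k\|_F^2\ge(\tr\Gamma_k)^2/n$, so
\[
2nv=\|\Gamma\|_F^2-\sum_k\|\Gamma_k\|_F^2\le nP^2-n\sum_kP_k^2+Cw\sqrt n=2nv_++Cw\sqrt n.\qedhere
\]
\end{proof}

Since $\sigma^2-aP/2=P/2>0$, we can fix positive constants $\tau_0,\tau,\rho$ with
\begin{equation}\label{eq:margin}
v_+<aP/2<\tau_0^2<\tau^2<\rho^2<\sigma^2 .
\end{equation}

\begin{lemma}[Normal approximation]\label{lem:clt}
With $G$ independent of $Q$,
\[
\sup_y\Bigl|\Pr\{Q+\tau G\le y\}-\Phi\bigl(y/\sqrt{\tau^2+v}\bigr)\Bigr|\le C\delta .
\]
\end{lemma}

Adding further Gaussian noise shows that the same bound holds with $\sigma$ in place of $\tau$. In particular,
\begin{equation}\label{eq:clt2}
\E\Phi\bigl((Q-t)/\sigma\bigr)\le\Phi\bigl(-t/\sqrt{\sigma^2+v}\bigr)+C\delta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:clt}}

\paragraph*{Roadmap of the proof}
Write $Q=\sum_{k\ge2}W_k$ with $W_k\equiv\ip{X_{[1:k-1]}}{X_k}/\sqrt n$. We test the output against plane waves whose directions are drawn
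from the codebook of user $k$ (Step~1). Dividing out the other users and the noise gives information on each user separately. This shows
that $W_k$ is nearly independent of the earlier users (Step~2) and nearly Gaussian (Step~3). At frequency $\omega$ the division amplifies
errors by at most $e^{\tau_0^2\omega^2/2}$, because no user $k\ge2$ has more than half of the total power. The smoothing by $\tau G$ outweighs
this factor (Step~4).

In Steps~1--3, fix $k\ge2$ and $\omega\in\R$, and put $U\equiv X_{[1:k-1]}$. Let $\theta$ be an independent copy of $X_k/\sqrt n$, and let $\E_\theta$
denote the average over $\theta$ alone. Then $\E\theta\theta^\top\preceq CI/n$ and $a|\theta|^2\le aP/2+C/n\le\tau_0^2$. Define the following functions of $\theta$:
\[
\eta\equiv e^{-\omega^2|\theta|^2/2},\qquad\varphi_j\equiv\E[e^{\ii\omega\ip\theta{X_j}}\mid\theta],\qquad
\varphi_\cT\equiv\prod_{j\in\cT}\varphi_j,\qquad\varphi\equiv\varphi_{[1:K]}.
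\]
Put $\chi_k(\omega)\equiv\E e^{\ii\omega W_k}=\E_\theta\varphi_{[1:k-1]}$ and $\delta_\omega\equiv e^{\tau_0^2\omega^2/2}\delta$. The letter $h$ denotes an
arbitrary complex function of $\theta$ with $|h|\le1$.

\emph{Step 1 (A scalar test).} Let
\[
g_y(\theta)\equiv h\cdot(e^{\ii\omega\ip\theta y}-\eta^a),\qquad F_0(y)\equiv\E_\theta g_y(\theta).
\]
The function $F_0$ is $C|\omega|/\sqrt n$-Lipschitz and has $\gamma$-mean zero. Hence $\int|F_0|^2d\gamma\le C\omega^2/n$, and \eqref{eq:test} gives
$\E[s|F_0(X+Z')|]\le C|\omega|\delta$. The average of $F_0(X+Z')$ over $Z'$ is $\E_\theta[h\cdot(\eta e^{\ii\omega\ip\theta X}-\eta^a)]$.

Multiply this average by any $g=g(J_j)$ with $|g|\le1$. The result has product norm at most $C|\omega|$, because $|\eta-\eta^a|\le C|\omega|$ and
\[
e^{\ii\omega\ip\theta X}-1=\sum_l\bigl(e^{\ii\omega\ip\theta{X_l}}-1\bigr)\prod_{l'<l}e^{\ii\omega\ip\theta{X_{l'}}}.
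\]
Apply \eqref{eq:transfer} and take the supremum over $h$. We obtain
\begin{equation}\label{eq:f1}
\E_\theta\Bigl|\eta\,\varphi_{[1:K]\setminus\{j\}}\,\E[ge^{\ii\omega\ip\theta{X_j}}\mid\theta]-\eta^a\,\E g\Bigr|\le C|\omega|\delta ,
\end{equation}
and in particular
\begin{equation}\label{eq:f2}
\E_\theta|\eta\varphi-\eta^a|\le C|\omega|\delta .
\end{equation}
For every $\cT$ we have $e^{-\tau_0^2\omega^2/2}\le\eta^a\le\eta|\varphi_\cT|+|\eta\varphi-\eta^a|$. So every function $\psi$ of $\theta$ satisfies
\begin{equation}\label{eq:div}
\E_\theta|\psi|\le e^{\tau_0^2\omega^2/2}\Bigl(\E_\theta|\eta\varphi_\cT\psi|+C|\omega|\delta\max|\psi|\Bigr).
\end{equation}

\emph{Step 2 (Near independence).} Apply \eqref{eq:f1} to $(g-\E g)/2$ and then use \eqref{eq:div}. This gives
\[
\E_\theta\bigl|\E[g\cdot(e^{\ii\omega\ip\theta{X_j}}-\varphi_j)\mid\theta]\bigr|\le C|\omega|\delta_\omega .
\]
Insert a factor $h$, exchange the two averages, and take the supremum over $g$. Then, for all $j$ and $h$,
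\begin{equation}\label{eq:poinc}
\E\bigl|\E_\theta[h\cdot(e^{\ii\omega\ip\theta{X_j}}-\varphi_j)]\bigr|\le C|\omega|\delta_\omega .
\end{equation}
Now telescope:
\[
e^{\ii\omega\ip\theta U}-\varphi_{[1:k-1]}=\sum_{j<k}e^{\ii\omega\ip\theta{X_{[1:j-1]}}}\,\varphi_{\{j+1,\dots,k-1\}}\,\bigl(e^{\ii\omega\ip\theta{X_j}}-\varphi_j\bigr).
\]
Given $X_1,\dots,X_{j-1}$, the first two factors of the $j$th term form an admissible $h$. Hence \eqref{eq:poinc} yields
\begin{equation}\label{eq:indep}
\E\Bigl|\E[e^{\ii\omega W_k}\mid X_1,\dots,X_{k-1}]-\chi_k(\omega)\Bigr|\le C|\omega|\delta_\omega .
\end{equation}

\emph{Step 3 (A vector test).} The $\mathbb C^n$-valued function
\[
F_1(y)\equiv\E_\theta\Bigl[h\,\theta\,\bigl(e^{\ii\omega\ip\theta y}-\eta^a(1+\ii\omega\ip\theta y)\bigr)\Bigr]
\]
has $\gamma$-mean zero. Its Jacobian is $\ii\omega\,\E_\theta[g_y(\theta)\theta\theta^\top]$, which has operator norm at most $C|\omega|/n$. By the second
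bound in \eqref{eq:m1} and $\|\Gamma_k\|_F\le C\sqrt n$, the Jacobian has Frobenius norm at most $C|\omega|(w/n+|F_0(y)|/\sqrt n)$. The Poincar\'e
inequality, applied to each coordinate, gives $\int|F_1|\,d\gamma\le C(1+\omega^2)w/n$. Since $|U|\le C\sqrt n$, \eqref{eq:test} gives
\[
\bigl|\E[s\,U^\top F_1(X+Z')]\bigr|\le C(1+\omega^2)\delta .
\]
The average of $U^\top F_1(X+Z')$ over $Z'$ is
$\E_\theta[h\ip\theta U(\eta e^{\ii\omega\ip\theta X}-\eta^a(1+\ii\omega\ip\theta X))]$. By \eqref{eq:subg}, it has product norm at most $C(1+|\omega|)$.
Apply \eqref{eq:transfer} and take the supremum over $h$:
\begin{equation}\label{eq:stein}
\E_\theta\Bigl|\eta\,\varphi_{\{k,\dots,K\}}\E[\ip\theta Ue^{\ii\omega\ip\theta U}\mid\theta]
-\eta^a\,\E[\ip\theta U(1+\ii\omega\ip\theta X)\mid\theta]\Bigr|\le C(1+\omega^2)\delta .
\end{equation}

The last conditional expectation equals $\ii\omega\,\theta^\top\Gamma_{[1:k-1]}\theta$ plus terms that contain a factor $\ip\theta{m_j}$. Those terms have
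$L^1$ norm at most $C(1+|\omega|)/\sqrt n$. Put $v^{(k)}\equiv\tr(\Gamma_{[1:k-1]}\Gamma_k)/n$. By \eqref{eq:m2},
$\E_\theta|\theta^\top\Gamma_{[1:k-1]}\theta-v^{(k)}|\le C\delta$. So we may replace that conditional expectation by $\ii\omega v^{(k)}$. By \eqref{eq:f2}, we
may then replace $\eta^a$ by $\eta\varphi$. Thus \eqref{eq:stein} becomes
\[
\E_\theta|\eta\,\varphi_{\{k,\dots,K\}}\psi|\le C(1+\omega^2)\delta,\qquad
\psi\equiv\E[\ip\theta Ue^{\ii\omega\ip\theta U}\mid\theta]-\ii\omega v^{(k)}\varphi_{[1:k-1]} .
\]
We have $|\psi|\le C(1+|\omega|)$ and $\ii\,\E_\theta\psi=\chi_k'(\omega)+v^{(k)}\omega\chi_k(\omega)$. By \eqref{eq:div}, the last quantity is at most
$C(1+\omega^2)\delta_\omega$ in absolute value, for every $\omega$. Solving the differential equation with $\chi_k(0)=1$ gives
\begin{equation}\label{eq:chi}
\bigl|\chi_k(\omega)-e^{-v^{(k)}\omega^2/2}\bigr|\le C|\omega|(1+\omega^2)\delta_\omega .
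\end{equation}

\emph{Step 4 (Fourier inversion).} Apply \eqref{eq:indep} for $k=K,K-1,\dots,2$, and then \eqref{eq:chi}. Since $\sum_kv^{(k)}=v$,
\[
\bigl|\E e^{\ii\omega Q}-e^{-v\omega^2/2}\bigr|\le C|\omega|(1+\omega^2)\delta_\omega .
\]
By the inversion formula, the supremum in the lemma is at most
$C\delta\int(1+\omega^2)e^{-(\tau^2-\tau_0^2)\omega^2/2}d\omega\le C\delta$.\hfill$\Box$

%% ====================================================================
\section{The Sharp Converse}\label{sec:converse}

Until Theorem~\ref{thm:main}, we keep the regular code and the notation of Sec.~\ref{sec:clt}.

\subsection{The Cost of the Defect}

Define the unused energy $\Omega$ and the statistics $\Xi$ and $x$ by
\[
\Omega\equiv nP+4aK\log2-\sum_k|X_k|^2,\qquad
\Xi\equiv\sqrt n\,Q+\ip XZ-\frac P2(|Z|^2-n)-\frac\Omega4,\qquad x\equiv\frac{Q-t}\sigma .
\]
By \eqref{eq:shift1}, $0\le4a\sum_k\ell_k\le\Omega\le Cn$.

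\begin{lemma}[Information spectrum bound with a penalty]\label{lem:vh}
Let $\cG$ be large and $\cB\equiv\{\Xi-d(X+Z)^2/8<\sqrt n\,t\}$. Then
\begin{gather}
\Pr(\cC\cap\cB)\le C/\sqrt n,\qquad\E[\one_{\cC\cap\cB}\,\bar d^{\,2}]\le C,\label{eq:vh1}\\
\Pr\{\cB^c\mid J\}\le\Phi\Bigl(x-\frac{\bar d^{\,2}}{24\sigma\sqrt n}\Bigr)+\frac{C(1+Q^2)}{\sqrt n}.\label{eq:vh2}
\end{gather}
\end{lemma}

\begin{proof}
By concentration, $q_0(y)\equiv\frac12\gamma(y)e^{d(y)^2/(4a)}$ has integral at most one. So does $q\equiv q_0*\mu_1*\dots*\mu_K$. Keeping only the
true shifts in this mixture gives $q(Y)\ge e^{-\sum_k\ell_k}q_0(X+Z)$. Write $d$ for $d(X+Z)$. Expanding $|X+Z|^2$ and using
$a\sum_k\ell_k\le\Omega/4$, we get
\[
a\log\frac{\phi_n(Z)}{q(Y)}\le an\sfC+\Xi-\frac{d^2}4+C .
\]
On $\cB$, therefore, $e^{d^2/(8a)}\phi_n(Z)\le CMq(Y)/\sqrt n$. Integrate over the disjoint decoding regions and average over the $M$ message
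tuples, as in \cite{VH}. This gives $\E[\one_{\cC\cap\cB}\,e^{d^2/(8a)}]\le C/\sqrt n$. Together with $\E(d-\bar d)^2\le1$, it implies \eqref{eq:vh1}.

Now fix $J$. Let $G$ be the coordinate of $Z$ along $X$ (along any fixed direction if $X=0$), and let $Z^\perp$ be the rest of $Z$. Put
$D\equiv d(X+Z^\perp)-\bar d$. Then $\E[D^2\mid J]\le4$. Also $\bar d\le d+|G|+|D|$, so $d^2\ge\bar d^{\,2}/3-G^2-D^2$.
Since $|X|^2=nP+2\sqrt nQ-\Omega+O(1)$ and $\Omega\le Cn$, we have $\bigl||X|-\sqrt{nP}\bigr|\le C(1+|Q|+\sqrt\Omega)$. Hence
$|X|G-\Omega/4\le\sqrt{nP}\,G+C(1+Q^2+G^2)$. Altogether,
\[
\Xi-\frac{d^2}8\le\sqrt n\,Q-\frac{\bar d^{\,2}}{24}+\sqrt{nP}\,G+CG^2-\frac P2\bigl(|Z^\perp|^2-(n-1)\bigr)+C(1+Q^2+D^2).
\]

For $\kappa>0$ and all $y$, we have $\Pr\{G<y\le G+\kappa G^2\}\le C\kappa$. Indeed, on this event either $|G|>1/(2\kappa)$, or $G$ lies in
$[y-4\kappa y^2,y]$ and $|G|\ge2|y|/3$. So, conditionally on $Z^\perp$, the term $CG^2$ can be dropped at a cost $C/\sqrt n$ in probability.
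Since $G$ has a bounded density and is independent of $Z^\perp$, the last term can then be dropped at a mean cost $C(1+Q^2)/\sqrt n$. The
Berry--Esseen theorem for $|Z^\perp|^2$ now gives \eqref{eq:vh2}.
\end{proof}

\begin{lemma}[Trade-off]\label{lem:tradeoff}
Let $\beta,C_0>0$ be constants. If $t\ge-C_0$, then
\[
\bar s+\beta\delta\le\Phi\bigl(-t/\sqrt{\sigma^2+v}\bigr)+C/\sqrt n .
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (A pointwise inequality).} Put $z\equiv\bar d^{\,2}/(24\sigma\sqrt n)$ and
$R\equiv\min\{e^{(x^+)^2/2},\,n^{1/4}\sqrt{1+x^+}\}\ge1$. For every $H\ge1$,
\begin{equation}\label{eq:point}
\Bigl(1+\frac{H\bar d}{\sqrt n}\Bigr)\Phi(x-z)\le\Phi(x)+\frac{CH^2R}{\sqrt n}.
\end{equation}
To see this, note that $\phi/\Phi$ is decreasing, so that $\Phi(x)\ge(1+z\phi(x^+))\Phi(x-z)$. Maximizing $H\bar d/\sqrt n-z\phi(x^+)$ over $\bar d$ proves
\eqref{eq:point} with the first entry of the minimum. The bound $\sqrt z\,\Phi(x-z)\le C\sqrt{1+x^+}$ proves it with the second.

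\emph{Step 2 (Averaging).} Let $C_1$ be the constant in \eqref{eq:clt2}, and put $\beta_1\equiv\beta+C_1+1$. Take $\cG$ and $A$ as in the definition
of $w$, and let $H\equiv\beta_1(1+|AX|)$. Each moment of $H$ is bounded. Multiply the inequality
$s\le\Pr\{\cB^c\mid J\}+\Pr\{\cC\cap\cB\mid J\}$ by $1+H\bar d/\sqrt n$ and take expectations.

The second summand contributes $O(n^{-1/2})$, by \eqref{eq:vh1} and the Cauchy--Schwarz inequality. So does the error term of \eqref{eq:vh2},
because $\bar d\le C\sqrt n$. For the main term use \eqref{eq:point}. By H\"older's inequality, $\E[H^2R]\le C\|R\|_p\le C\,\E R^p$ for any fixed $p>1$.
Taking the supremum over $\cG$ and $A$, we obtain
\begin{equation}\label{eq:avg}
\bar s+\beta_1\delta\le\E\Phi(x)+C\,\E R^p/\sqrt n .
\end{equation}

\emph{Step 3 (The moment of $R$).} Let $\lambda\equiv\tau^2/\rho^2<1$. Choose $p\in(1,2)$ with $p<\sigma^2/\rho^2$ and $p(1+\lambda)<2$, and put
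$L\equiv n^{p/4}\log n$. We have $x^+\le(Q^++C_0)/\sigma$, $|Q|\le C\sqrt n$ and $\Pr\{Q>\log n\}\le Ce^{-c\log^2n}$. Therefore
\begin{equation}\label{eq:Rp}
\E R^p\le C+C\,\E\min\bigl\{e^{(Q^+)^2/(2\rho^2)},L\bigr\}\le C+C\int_0^{\rho\sqrt{2\log L}}y\,e^{y^2/(2\rho^2)}\Pr\{Q>y\}\,dy .
\end{equation}
By \eqref{eq:m3}, Lemma~\ref{lem:clt} remains true with $\min\{v,v_+\}\le\tau^2$ in place of $v$. Writing $r\equiv y^2/(2\rho^2)$, we get
\[
\Pr\{Q>y\}\Pr\{\tau G>\lambda y\}\le\Pr\{Q+\tau G>(1+\lambda)y\}\le e^{-(1+\lambda)^2r/(2\lambda)}+C\delta .
\]
Since $\Pr\{\tau G>\lambda y\}\ge ce^{-\lambda r}/(1+y)$, it follows that
\[
e^r\Pr\{Q>y\}\le C(1+y)\bigl(e^{-(1-\lambda^2)r/(2\lambda)}+\delta e^{(1+\lambda)r}\bigr).
\]
Inserting this in \eqref{eq:Rp} gives $\E R^p\le C+C\delta L^{1+\lambda}\log^2n\le C+n^{-c}w$, by the choice of $p$. For large $n$, the last term of
\eqref{eq:avg} is thus at most $C/\sqrt n+\delta$. Now apply \eqref{eq:clt2}.
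\end{proof}

\subsection{The Overlap That Is Needed Below Capacity}

\begin{lemma}[Overlap]\label{lem:overlap}
Let $C_0>0$ be a constant. Suppose that $-C_0\le t\le0$ and that each of $\delta$, $v$ and $\Phi(-t/\sigma)-\bar s$ is at most $C_0\sqrt{(\log n)/n}$. Then
\[
v\ge2\sigma b\sqrt{(\log n)/n}-C\delta .
\]
\end{lemma}

\begin{proof}
Fix a user $k$. In this proof, $\cT$ ranges over the two sets $\{k\}$ and $\{k\}^c$. Put $z\equiv\tr(\Gamma_k\Gamma_{\{k\}^c})/(4\sqrt n)$. Both $z$ and $w$ are
$O(\sqrt{\log n})$. The values of $z$ for the $K$ users add up to $v\sqrt n/2$, so it suffices to prove that
\begin{equation}\label{eq:z}
z\ge\sigma b_k\sqrt{\log n}-Cw .
\end{equation}

\emph{Step 1 (One group has little slack).} Let $\nu_\cT\equiv\frac12\log\det(I+\Gamma_\cT)$. The matrix $(I+\Gamma_\cT)(I+\Gamma_{\cT^c})$ has positive
eigenvalues and trace at most $an+4z\sqrt n+C$. The inequality of the arithmetic and geometric means gives
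$\nu_\cT+\nu_{\cT^c}\le n\sfC+2z\sqrt n/a+C$. Since $\log M\ge n\sfC-C\sqrt n$, one of the two sets, which we call $\cT_0$, satisfies
\begin{equation}\label{eq:slack}
\frac a{\sqrt n}\Bigl(\nu_{\cT_0}-\log\frac{M_{\cT_0}}{\sqrt n}\Bigr)\le z+C .
\end{equation}
Let $q_\cT$ be the density of $\cN(0,I+\Gamma_\cT)$ convolved with the $\mu_j$, $j\in\cT$, and put
\[
I_\cT\equiv\log\frac{\phi_n(Z)}{q_\cT\bigl(Y-\sum_{j\notin\cT}u_j(J_j)\bigr)} .
\]
Fix the messages outside $\cT$ and sum over the disjoint decoding regions, as before. This gives
\begin{equation}\label{eq:vhT}
\Pr\bigl(\cC\cap\{I_\cT\le\log(M_\cT/\sqrt n)\}\bigr)\le n^{-1/2}.
\end{equation}
With $A_\cT\equiv(I+\Gamma_\cT)^{-1}$, keeping only the true shifts in $q_\cT$ gives
\begin{gather}
I_\cT\le\nu_\cT+\frac\Omega{4a}+\frac12\bigl(X_\cT^\top A_\cT X_\cT-\tr A_\cT\Gamma_\cT\bigr)+\frac{\sqrt n}aN_\cT,\label{eq:IT}\\
N_\cT\equiv\frac a{\sqrt n}\Bigl[\ip{A_\cT X_\cT}Z-\frac12\bigl(Z^\top(I-A_\cT)Z-\tr(I-A_\cT)\bigr)\Bigr].\notag
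\end{gather}

\emph{Step 2 (The two groups are nearly orthogonal).} Let $\Pi_{\{k\}}$ be the projection onto the eigenvectors of $\Gamma_k$ with eigenvalue
above $P/2$, and let $\Pi_{\{k\}^c}\equiv I-\Pi_{\{k\}}$. Write $r_\cT$ for the rank of $\Pi_\cT$. By \eqref{eq:subg},
$\|\Gamma_k\Gamma_{\{k\}^c}\|_F^2\le C\tr\Gamma_k\Gamma_{\{k\}^c}\le Cnv$. Hence, by \eqref{eq:m1},
\[
\|\Gamma_k-P\Pi_{\{k\}}\|_F\le\tfrac2P\|\Gamma_k(PI-\Gamma_k)\|_F\le C(\sqrt{nv}+w)=O(n^{0.3}).
\]
Using \eqref{eq:m1} again, $\|\Gamma_\cT-P\Pi_\cT\|_F=O(n^{0.3})$ for both sets. With \eqref{eq:m3} and the resolvent identity, this gives
\[
r_\cT=\alpha_\cT n+O(n^{0.8}),\qquad\tr\Pi_{\cT^c}\Gamma_\cT=O(n^{0.8}),\qquad\|a(I-A_\cT)-P\Pi_\cT\|_F=O(n^{0.3}).
\]
The last bound says that $aA_\cT$ is close to $\Pi_\cT+a\Pi_{\cT^c}$. Consequently $\E|aA_\cT X_\cT-\Pi_\cT X|^2=O(n^{0.8})$.

By Lemma~\ref{lem:moments} and Markov's inequality, there is a set $\mathcal J$ of message tuples, of probability at least $\frac12$, on which,
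for both sets $\cT$,
\begin{gather*}
|Q|\le C,\qquad|aA_\cT X_\cT-\Pi_\cT X|^2\le Cn^{0.8},\\
\Omega+\bigl|X_\cT^\top A_\cT X_\cT-\tr A_\cT\Gamma_\cT\bigr|+\bigl||\Pi_\cT X|^2-Pr_\cT\bigr|\le Cw\sqrt n .
\end{gather*}
Define
\[
N'_\cT\equiv n^{-1/2}\bigl[\ip{\Pi_\cT X}Z-\tfrac P2(|\Pi_\cT Z|^2-r_\cT)\bigr].
\]
Given $J\in\mathcal J$, the difference $N_\cT-N_\cT'$ is a centered quadratic polynomial in $Z$ with variance $O(n^{-0.2})$. By Markov's inequality
for a high moment, it exceeds one with probability $O(n^{-2})$.

\emph{Step 3 (An error that the sum-rate bound does not count).} Let $y\equiv z+C_2w$, with $C_2$ a large constant, and
\[
\cE\equiv\bigl\{J\in\mathcal J,\ \ N_{\cT_0}\le N'_{\cT_0}+1,\ \ -y-1\le N'_{\cT_0}\le-y,\ \ N'_{\cT_0^c}\ge y+1+C_2w\bigr\}.
\]
On $\cE$, \eqref{eq:slack} and \eqref{eq:IT} give $I_{\cT_0}\le\log(M_{\cT_0}/\sqrt n)$. On $\cE$ we also have
$\Xi/\sqrt n=Q+N'_{\cT_0}+N'_{\cT_0^c}-\Omega/(4\sqrt n)\ge0\ge t$. Take $\cG=\R^n$ in Lemma~\ref{lem:vh}, so that $d=0$ and $\cE\subseteq\cB^c$.
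By that lemma, \eqref{eq:vhT}, \eqref{eq:clt2} and $t\le0$,
\[
\bar s\le\Pr(\cC\cap\cB)+\Pr(\cC\cap\cE)+\Pr(\cB^c)-\Pr(\cE)\le\Phi(-t/\sigma)+C\delta-\Pr(\cE).
\]
Thus $\Pr(\cE)\le C\sqrt{(\log n)/n}$.

For a lower bound, fix $J\in\mathcal J$. The two variables $N'_\cT$ are independent, and
\[
\sqrt n\,N'_\cT=|\Pi_\cT X|\,G_\cT-\tfrac P2\bigl(G_\cT^2+\chi^2_\cT-r_\cT\bigr),
\]
where $G_\cT$ is standard normal and $\chi^2_\cT$ is an independent chi-square variable with $r_\cT-1$ degrees of freedom. By Stirling's formula, the
standardized $\chi^2_\cT$ has density at least $\phi/2$ on $[-\log n,\log n]$. For $|G_\cT|\le\log n$, the term $G_\cT^2/\sqrt n$ is $o(1)$. So we may
replace the $N'_\cT$ by independent centered Gaussian variables of variances
\[
\frac{|\Pi_\cT X|^2}n+\frac{P^2(r_\cT-1)}{2n}=\alpha_\cT\sigma^2+O(n^{-0.2}),
\]
at the cost of a factor $\frac14$, an additive error $O(n^{-2})$, and an $o(1)$ change in the thresholds. Since
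$1/\alpha_k+1/(1-\alpha_k)=1/b_k^2$ and $y+C_2w=O(\sqrt{\log n})$,
\[
\Pr(\cE)\ge c\exp\Bigl(-\frac{(y+2+C_2w)^2}{2\sigma^2b_k^2}\Bigr)-\frac C{n^2}.
\]
Comparing the two bounds gives $(y+2+C_2w)^2\ge\sigma^2b_k^2(\log n-\log\log n-C)$, which implies \eqref{eq:z}.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Sharp strong converse]\label{thm:main}
Fix $K\ge1$, powers $P_1,\dots,P_K>0$, an average error probability $\varepsilon\in(0,1)$ and a nonempty $\cS\subseteq[1:K]$. For the Gaussian MAC with
unit noise variance and per-codeword power constraints, the expansion \eqref{eq:main} holds as $n\to\infty$.
\end{theorem}

\begin{proof}
We use the reductions of Sec.~\ref{sec:prep}. In view of Theorem~\ref{thm:direct}, it remains to show that a code with $\bar s\ge1-\varepsilon$ and
$t\ge t_n$ has $t\le t_n+C/\sqrt n$. Pass to a regular subcode as in \eqref{eq:sub}, and let $v$ and $\delta$ refer to this subcode. It has
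$\bar s'\ge1-\varepsilon$ and $t'\ge t_n-\sigma\ge-C$, so Lemma~\ref{lem:tradeoff} applies to it. For every $\sigma'\ge\sigma$, the function $\Phi(-\,\cdot/\sigma')$ is
$1/\sigma$-Lipschitz. Hence \eqref{eq:sub} gives
\begin{equation}\label{eq:back}
\Phi(-t'/\sigma')-\bar s'\le\Phi(-t/\sigma')-(1-\varepsilon).
\end{equation}

\emph{Case $\varepsilon\ge\frac12$.} Let $\sigma'\equiv\sqrt{\sigma^2+\min\{v,v_+\}}$. By \eqref{eq:m3}, $\Phi(-t'/\sqrt{\sigma^2+v})\le\Phi(-t'/\sigma')+C\delta$.
Lemma~\ref{lem:tradeoff}, with $\beta$ equal to this constant, gives $\bar s'\le\Phi(-t'/\sigma')+C/\sqrt n$. By \eqref{eq:back} and $t\ge t_n\ge0$,
\begin{equation}\label{eq:last}
1-\varepsilon\le\Phi\bigl(-t/\sqrt{\sigma^2+v_n}\bigr)+C/\sqrt n .
\end{equation}
This implies $t\le t_n+C/\sqrt n$.

\emph{Case $\varepsilon<\frac12$.} First apply Lemma~\ref{lem:tradeoff} with $\beta=1$. Since $\bar s'\ge1-\varepsilon>\frac12$, it shows that $t'\le-c$. As $t'$ and
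$v$ are bounded, $\Phi(-t'/\sqrt{\sigma^2+v})\le\Phi(-t'/\sigma)-cv$. So the same application of the lemma, together with \eqref{eq:back} for
$\sigma'=\sigma$ and $t\ge t_n$, gives
\[
\delta+cv\le\Phi(-t'/\sigma)-\bar s'+C/\sqrt n\le C\sqrt{(\log n)/n}.
\]
Lemma~\ref{lem:overlap} therefore applies, and $v\ge v_n-C\delta$. Since $t'<0$, it follows that
\[
\Phi\bigl(-t'/\sqrt{\sigma^2+v}\bigr)\le\Phi\bigl(-t'/\sqrt{\sigma^2+v_n}\bigr)+C\delta .
\]
Apply Lemma~\ref{lem:tradeoff} again, with $\beta$ equal to this last constant, and then \eqref{eq:back} with $\sigma'=\sqrt{\sigma^2+v_n}$. This gives
\eqref{eq:last} and completes the proof.
\end{proof}

\begin{corollary}[Strong converse \cite{FT,HY}]\label{cor:sc}
If a sequence of codes satisfies $(\log M_\cS-n\sfC_\cS)/\sqrt n\to\infty$ for some $\cS$, then its average error probability tends to one.
This holds in particular for every rate tuple outside the capacity region.
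\end{corollary}

\begin{proof}
Otherwise the error probability is at most some $\varepsilon<1$ along a subsequence, which contradicts \eqref{eq:main}.
\end{proof}

%% ====================================================================
\section{Discussion}\label{sec:disc}

\begin{remark}[Relation to earlier converses]
As in \cite{HY}, the converse starts from a bound of Verd\'u--Han type with a reference density adapted to the code, and it uses no wringing.
Lemma~\ref{lem:shift} plays the role of the diffuse--exceptional decomposition, which was introduced by Tan \cite{Tan1,Tan2} and adapted in \cite{HY}.

The idea of passing to a rectangle on which correct decoding hardly affects products of functions of the separate messages is due to Tan
\cite[Prop.~10]{Tan2}; our account of \cite{Tan2} follows \cite{YT}. Yavas and Tan \cite{YT} combine this idea, for two-user discrete channels,
with a partition of each codebook into sub-Gaussian cells and with a transfer of output statistics to the inputs. Those reductions
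allow a loss of $o(\sqrt n)$ nats. Lemmas~\ref{lem:regular} and \ref{lem:shift} are versions with no net loss beyond $O(1)$. The further ingredients
here are the quantitative normal approximation for any number of users, the absorption of its error in Lemma~\ref{lem:tradeoff}, and
the matching overlap bounds \eqref{eq:flow} and \eqref{eq:z}.
\end{remark}

\begin{remark}[Other sources]
That the output of a good code resembles the capacity-achieving output distribution is a theme of \cite{PV}. The functional minimized in
Appendix~\ref{app:shift} is that of entropy-constrained quantization \cite{CLG}. Step~3 of Lemma~\ref{lem:clt} uses the Stein--Tikhomirov
differential equation \cite{Tik}. The bound \eqref{eq:m2} is an $L^1$ form of the second-order correlation condition of Bobkov, Chistyakov and
G\"otze \cite{BCG}.
\end{remark}

\begin{remark}[Three or more users]
Two points of the proof are specific to $K\ge3$. First, the partial cross terms $W_k$ must be decoupled, which is the purpose of
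\eqref{eq:indep}. Second, the overlaps must protect all $2^K-2$ nonempty proper groups of users, whereas Lemma~\ref{lem:overlap} looks only at single users
and their complements. By \eqref{eq:flow}, the other groups cost nothing more, and this is why $\sfB_\cS$ is a sum over single users.
For equal powers with total $P$, the coefficient is $\sfB_{[1:K]}=\sqrt{K-1}/(1+P)$.
\end{remark}

%% ====================================================================
\section{Concluding Remarks}\label{sec:conc}

For fixed $K$, powers and $\varepsilon$, each of the $2^K-1$ sum-rate bounds in the strong converse for the Gaussian MAC has been determined to
within $O(1)$ nats per block. We have not treated the joint trade-off at points where several bounds are active. There the noise provides
less smoothing in some directions, and the margin \eqref{eq:margin} may be lost. For $\varepsilon<\frac12$ we have also not treated prescribed
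proportions between the users' rates: the codes of Theorem~\ref{thm:direct} have rates proportional to the powers.

%% ====================================================================
\appendices
\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

For a rectangle $\mathcal A$, put $\Psi(\mathcal A)\equiv\E[(s-\bar s)\one_{\mathcal A}]$. If $\mathcal A$ has probability $p>0$, its subcode has normalized rate
$t-a\log(1/p)/\sqrt n$. Regularity gives
\begin{equation}\label{eq:excess}
\Psi(\mathcal A)\le\frac a{\sigma\sqrt n}\,p\log\frac1p\le\frac C{\sqrt n}\min\{\sqrt p,\,1-p\}.
\end{equation}
Let $\mathcal A=\prod_k\mathcal A_k$, with sides of probabilities $p_k$, and fix $k$. The complement of the slab $\{J_k\in\mathcal A_k\}$ is a rectangle of
probability $1-p_k$. By \eqref{eq:excess}, the slab therefore has $\Psi\ge-Cp_k/\sqrt n$. The slab is the disjoint union of $\mathcal A$ and at most $K-1$ other
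rectangles, each of probability at most $p_k$. Applying \eqref{eq:excess} to each of them gives $|\Psi(\mathcal A)|\le C\sqrt{p_k/n}$. Since $k$ is arbitrary,
\[
|\Psi(\mathcal A)|\le Cn^{-1/2}\prod_kp_k^{1/(2K)}.
\]
For $f_k\ge0$, write $f_k=\int_0^\infty\one\{f_k>y\}\,dy$ and use
\[
\int_0^\infty\Pr\{f_k>y\}^{1/(2K)}dy\le\int_0^\infty\min\bigl\{1,\|f_k\|_{4K}^2/y^2\bigr\}\,dy=2\|f_k\|_{4K}.
\]
The complex case follows by splitting each $f_k$ into four nonnegative parts.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

For a finitely supported distribution $\mu$ with $\mu(0)\ge\frac12$, let
\[
f_\mu(j)\equiv\min_\zeta\bigl\{|u_k(j)-\zeta|^2-\Lambda\log\mu(\zeta)\bigr\}\ge0 .
\]
Choose $\mu=\mu_k$ so that $\E f_\mu(J_k)$ is within $\Lambda/M_k$ of its infimum, and let $\zeta_k(j)$ attain the minimum in $f_\mu(j)$. Comparison with
$\zeta=0$ gives \eqref{eq:shift1}.

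Let $p\equiv\Pr\{\ip\theta{X_k}\ge h\}$. We may assume that $p>0$, and then $p\ge1/M_k$. The distribution
\[
\mu'(\zeta)\equiv\Bigl(1-\frac p2\Bigr)\mu(\zeta)+\frac p4\one\{\zeta=0\}+\frac p4\mu(\zeta-h\theta)
\]
also has $\mu'(0)\ge\frac12$. Keeping the old shift shows that $f_{\mu'}\le f_\mu+\Lambda p$ for every message. If $\ip\theta{X_k}\ge h$, then
$|X_k-h\theta|^2\le|X_k|^2-h^2$. For such a message, the shift $\zeta_k(j)+h\theta$ gives $f_{\mu'}\le f_\mu-h^2+\Lambda\log(4/p)$. By the choice of $\mu$,
\[
-\Lambda p\le\E f_{\mu'}-\E f_\mu\le\Lambda p+p\bigl(\Lambda\log(4/p)-h^2\bigr).
\]
Thus $h^2/\Lambda\le2+\log(4/p)$, which is \eqref{eq:shift2}.\hfill$\Box$

\end{document}
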